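\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Es}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Gd}{\mathcal{G}}
\newcommand{\om}{\bar\omega}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\eq}[1]{Eq.~(\ref{eq:#1})}
\newcommand{\mysec}[1]{Section~\ref{sec:#1}}

\title{On the Scaling Law of a Single Run\\ of Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known scaling laws for stochastic gradient descent on least-squares problems with power-law spectra describe the expected loss, and they stop at the mean-square stability threshold. We determine the scaling law of the loss itself, for noiseless problems whose inputs have independent coordinates. For every stepsize below the threshold of almost sure divergence, the loss multiplied by the usual power of the iteration index converges in distribution, even when its expectation grows exponentially. The limit is the product of two independent factors: a constant attached to the run, and the stationary test error of the same algorithm under unit label noise. One further exponent gives the tail of this limit, the moments that converge, and the almost sure height of the loss spikes. The proofs use the $z$-transform of fractional moments as a Lyapunov function, together with a Tauberian theorem for products of random operators.
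\end{abstract}

\section{Introduction}

A scaling law predicts the loss of a learning algorithm from its number of iterations. In theory it is computed for an expectation, while in practice it is read from one run or a few. The two need not agree. A stochastic algorithm multiplies random operators, and the expectation of such a product can be dominated by events that are essentially never observed. This matters most for large stepsizes, where loss curves show spikes.

The standard model for these questions is single-pass stochastic gradient descent (SGD) for noiseless least-squares regression in a Hilbert space, with covariance eigenvalues decaying as $i^{-\alpha}$. Let $a_k$ be the loss after $k$ iterations, and let $k^{-\omega}$ be the rate of gradient descent on the same problem. For stepsizes $\gamma$ below an explicit threshold $\gamma_{\max}$, the expectation $\E[a_k]$ is equivalent to a constant times $k^{-\om}$, with $\om=\min\{\omega,2-1/\alpha\}$. This was obtained with generating functions by \citet{velikanov} and \citet{bach}; see also \citet{berthier,paquette24,desa,wang}. Above $\gamma_{\max}$, the expectation grows exponentially. \citet[Section~7]{bach} reports that the standard deviation of $a_k$ also seems to have an asymptotic equivalent, and leaves its characterization open.

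Our goal is to describe the random sequence $(a_k)_{k\geqslant0}$ itself. We show that there is a critical stepsize $\gamma_c\geqslant\gamma_{\max}$, possibly strictly larger, such that for \emph{all} $\gamma<\gamma_c$,
$$
k^{\om}a_k\ \longrightarrow\ Z\cdot(1+Y)\quad\mbox{in distribution},
$$
for explicit independent random variables $Z$ and $Y$. The range is optimal up to its endpoint, since almost every run diverges when $\gamma>\gamma_c$. The limit has a simple interpretation. At time $k$, the directions that have not yet been learned carry a loss $Zk^{-\om}$. For the directions already learned, they act as Gaussian label noise, and $Y$ is the stationary response to this noise.

Individual runs have been studied in two other regimes. When the dimension grows and each eigendirection has a vanishing influence, the loss concentrates around a deterministic curve \citep{paquette21}. In fixed finite dimension, almost sure and mean-square stability are different notions \citep{nascimento,chemnitz,meterez}. There, stable runs contract exponentially, and the theory of \citet{kesten} gives heavy-tailed stationary laws under label noise \citep{gurbuzbalaban,damek}. \citet{gess} also study spikes of SGD, through large deviations. In our setting there is no concentration, and the Lyapunov exponent is zero throughout the stable range. To our knowledge, no limit distribution was known for this model, even for $\gamma<\gamma_{\max}$.

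Several of our ideas come from disordered pinning models in statistical physics, which are renewal equations with random positive weights. We borrow the use of rare stretches \citep{giacomin}, of fractional moments with a decomposition at a long gap \citep{derrida}, and the principle that summability holds strictly inside the subcritical phase \citep{mourrat}. These arguments rely on positivity, which products of SGD operators lack. We replace it by martingale inequalities and uniform convexity.

\paragraph{Contributions and paper outline.}
After reviewing the model in \mysec{review}, we proceed as follows.
\begin{itemize}
\item In \mysec{main}, we state the limit law (Theorem~\ref{th:law}). We also give its tail exponent, equivalents for the moments of $a_k$, and the almost sure exponents of the lowest and highest losses of a run (Theorem~\ref{th:spikes}).
\item In \mysec{tools}, we collect moment inequalities. In \mysec{slow}, we show that no stepsize lets SGD learn the slow directions faster than gradient descent, and we deduce the divergence above $\gamma_c$.
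\item In \mysec{z}, which is the core of the paper, we turn the mere absence of exponential growth at one stepsize into the sharp polynomial rate at all smaller stepsizes.
\item In \mysec{limit} and \mysec{spikes}, we derive the limit law and the height of the spikes.
\end{itemize}

\section{Review of the least-mean-squares recursion}
\label{sec:review}

Let $\Hs$ be a Hilbert space with orthonormal basis $(u_i)_{i\geqslant1}$. The inputs $x_1,x_2,\dots$ are independent copies of $x=\sum_{i\geqslant1}h_i^{1/2}\xi_iu_i$, whose covariance is $H=\sum_i h_i\,u_i\otimes u_i$. With noiseless labels, the deviation $\theta_k$ from the optimum and the loss $a_k$ satisfy
$$
\theta_k=A_k\theta_{k-1},\qquad A_k=I-\gamma\,x_k\otimes x_k,\qquad a_k=\tfrac12\langle\theta_k,H\theta_k\rangle .
$$
The following two assumptions hold throughout the paper.
\begin{itemize}
\item[\textbf{(A1)}] The $\xi_i$ are independent, with $\E[\xi_i]=0$, $\E[\xi_i^2]=1$ and $\E[\xi_i^4]=3+\kappa$ for some $\kappa>-2$. Moreover, $\sup_i\E|\xi_i|^q<\infty$ for all $q\geqslant1$.
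\item[\textbf{(A2)}] We have $h_1\geqslant h_2\geqslant\dots>0$, $h_i\sim Li^{-\alpha}$ and $\langle\theta_0,u_i\rangle^2\sim\Delta^2i^{-\beta}$, with $L,\Delta>0$, $\alpha>1$ and $\beta>1-\alpha$.
\end{itemize}
This is the model of \citet[Section~7.2]{bach}, with finite higher moments and without the Rademacher case $\kappa=-2$. It contains Gaussian inputs. The vector $\theta_0$ need not belong to $\Hs$. The series $\langle x_k,\theta_0\rangle$ converges almost surely, so that $A_k$ is a linear map on $\Es=\Hs+\rb\theta_0$, and all our vectors lie in $\Es$.

\paragraph{Exponents.} We set
$$
\omega=1+\frac{\beta-1}{\alpha},\qquad \nu=2-\frac1\alpha\in(1,2),\qquad \om=\min\{\omega,\nu\},\qquad p_c=\frac2\nu\in(1,2).
$$
When $\gamma h_1<2$, comparing series with integrals \citep[see][Section~3]{bach} gives
\begin{equation}
\label{eq:gd}
\tfrac12\langle\theta_0,H(I-\gamma H)^{2k}\theta_0\rangle\sim c_1k^{-\omega},\qquad
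K_k:=\sum_{i\geqslant1}(\gamma h_i)^2(1-\gamma h_i)^{2k}\sim c_2k^{-\nu},
\end{equation}
with $c_1=\frac{L\Delta^2\Gamma(\omega)}{2\alpha(2\gamma L)^{\omega}}$ and $c_2=\frac{(\gamma L)^{1/\alpha}\Gamma(\nu)}{\alpha2^{\nu}}$. The first sequence is the loss of gradient descent. The second, which is non-increasing, describes how the noise of one iteration is forgotten.

\paragraph{Stability of moments.}
For $p\geqslant1$, we call the stepsize $\gamma$ \emph{$p$-stable} if the $z$-transform $\sum_{k\geqslant0}\E[a_k^{p/2}]z^k$ converges for all $z\in[0,1)$. This property gets stronger as $p$ increases, and it does not depend on $\theta_0\neq0$ (Lemma~\ref{lemma:stable}). For $p=2$, the classical threshold $\gamma_{\max}$ is the smallest $\gamma>0$ at which $\upsilon=\sum_i\frac{\gamma h_i}{2-(\kappa+2)\gamma h_i}$ equals one \citep{horowitz,feuer,bach}. We define
$$
\gamma_c=\sup\{\gamma>0:\ \gamma\mbox{ is $1$-stable}\},\qquad
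p_\ast=p_\ast(\gamma)=\sup\{p\geqslant1:\ \gamma\mbox{ is $p$-stable}\},
$$
where $p_\ast$ may be infinite.

\section{Scaling laws for a single run}
\label{sec:main}

The limit involves two random variables. The first is attached to the run:
$$
Z=c_1 1_{\omega\leqslant\nu}+c_2W1_{\omega\geqslant\nu},\qquad\mbox{where}\qquad W=\frac12\sum_{k\geqslant1}\langle x_k,\theta_{k-1}\rangle^2
$$
is the total loss incurred on the training samples (it plays no role when $\omega<\nu$). The second is
\begin{equation}
\label{eq:Y}
Y=\langle\vartheta,H\vartheta\rangle,\qquad\mbox{where}\qquad \vartheta=\gamma\sum_{j\geqslant1}\varepsilon_j\,A_1\cdots A_{j-1}x_j .
\end{equation}
Here the $\varepsilon_j$ are independent standard Gaussians, and we use a fresh copy of the inputs, so that $Y$ is independent of $Z$. The vector $\vartheta$ is the stationary state of SGD with unit Gaussian label noise.

\begin{theorem}[Limit law]
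\label{th:law}
Assume \emph{\textbf{(A1)}} and \emph{\textbf{(A2)}}. Then $\gamma_{\max}\leqslant\gamma_c\leqslant2/h_1$, and:
\begin{itemize}
\item[(a)] If $\gamma<\gamma_c$, the series for $H^{1/2}\vartheta$ converges in probability, $0<Z<\infty$ almost surely, and
$$
\Big(Z,\ \frac{k^{\om}a_k}{Z}\Big)\ \longrightarrow\ (Z,\,1+Y)\quad\mbox{in distribution}.
$$
Moreover, $\frac1n\sum_{k=1}^n\varphi(k^{\om}a_k/Z)\to\E[\varphi(1+Y)]$ in probability, for every bounded Lipschitz function $\varphi$.
\item[(b)] If $\gamma>\gamma_c$, then $\liminf_k\frac1k\log a_k>0$ almost surely.
\end{itemize}
\end{theorem}

\begin{theorem}[Tails, moments and spikes]
\label{th:spikes}
Assume \emph{\textbf{(A1)}}, \emph{\textbf{(A2)}} and $\gamma<\gamma_c$. Then $p_\ast>p_c$, and:
\begin{itemize}
\item[(a)] We have $\frac{\log\P(Y>t)}{\log t}\to-\frac{p_\ast}2$ as $t\to\infty$. For all $p\in(0,p_\ast)$,
$$
\E[a_k^{p/2}]\sim\E[Z^{p/2}]\ \E[(1+Y)^{p/2}]\ k^{-p\om/2}.
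$$
\item[(b)] Almost surely, as $k\to\infty$,
$$
\min_{k\leqslant j\leqslant2k}a_j=k^{-\om+o(1)},\qquad\max_{k\leqslant j\leqslant2k}a_j=k^{-\om+2/p_\ast+o(1)}.
$$
\end{itemize}
\end{theorem}

These results call for several comments.
\begin{itemize}
\item The exponent $\om$ is the same for all $\gamma<\gamma_c$. There is no intermediate range of stepsizes where the typical loss converges more slowly, stalls, or diverges polynomially.
\item The loss never concentrates, since $Y$ has no atoms (given the inputs, it is a non-zero Gaussian quadratic form). For $\gamma<\gamma_{\max}$, the variance term computed by \citet{bach} gives $\E[1+Y]=1/(1-\upsilon)$. This explains why the same factor appears in his noiseless equivalent.
\item The fluctuations of $Y$ are seen along one run, so a running median removes them, while $Z$ is frozen. When $\omega<\nu$, all runs have the same smoothed curve. When $\omega>\nu$, the smoothed curves are parallel on a log-log plot, with an offset decided by the first samples.
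\item When $p_\ast>4$, we get ${\rm var}(a_k)\sim{\rm var}(Z(1+Y))\,k^{-2\om}$. This is the equivalent for the standard deviation that \citet{bach} asked about. When $p_\ast<4$, the second moment of $a_k$ is not even polynomially bounded.
\item We have $a_k\to0$ almost surely if $\om p_\ast>2$, which always holds when $\omega\geqslant\nu$. If $\om p_\ast<2$, almost every run is \emph{unbounded}. For Gaussian inputs, $p_\ast$ is finite at every stepsize (Lemma~\ref{lemma:stable}), so this happens for small $\omega$ even when $\E[a_k]\to0$.
\end{itemize}

The range $(\gamma_{\max},\gamma_c)$, where Theorem~\ref{th:law}(a) holds although $\E[a_k]$ explodes, can be large. This is the case with a dominant eigenvalue (see the proof in Appendix~\ref{app:example}).

\begin{proposition}[Dominant eigenvalue]
\label{prop:example}
Consider Gaussian inputs with eigenvalues $h_1,\epsilon h_2,\epsilon h_3,\dots$, and let $g(p)$ be the positive root of $\E|1-g\xi_1^2|^p=1$. As $\epsilon\to0$, we have $\gamma_{\max}h_1\to g(2)=2/3$, while $\gamma_ch_1\to g(p_c)>2/3$.
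\end{proposition}

For large $\alpha$, $g(p_c)$ approaches $g(1)\approx1.05$.

\section{Moment inequalities}
\label{sec:tools}

\paragraph{Notation.}
Replacing $x$ by $\sqrt\gamma\,x$ multiplies $a_k$ and $Z$ by $\gamma$ and leaves $Y$ unchanged, so we take $\gamma=1$ in the proofs. We write $\|\theta\|^2=\langle\theta,H\theta\rangle$, so that $a_k=\frac12\|\theta_k\|^2$, and we write $|\theta|$ for the norm of $\Hs$. For a random variable $X$, let $[X]_p=(\E|X|^p)^{1/p}$. The positive constants $c,C$, and those hidden in $\lesssim$, do not depend on time indices or on the generic vector $\theta$. The input $x$ is independent of $(x_k)_{k\geqslant1}$. We set
$$
A=I-x\otimes x,\quad G=I-H,\quad N=A-G,\quad N_j=A_j-G,\quad \Pi_{n,j}=A_n\cdots A_{j+1},\quad\Pi_n=\Pi_{n,0}.
$$
The response to one noise injection is measured by Hilbert--Schmidt norms:
$$
\rho_{n,j}=\big|H^{1/2}\Pi_{n,j}H^{1/2}\big|_{\rm HS},\qquad\rho_n=\rho_{n,0},\qquad b_n(p)=[\rho_n]_p,\qquad S=\sum_{n\geqslant0}\rho_n^2 .
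$$
Thus $\rho_n^2=\E\big[\|\Pi_nx\|^2\,\big|\,x_1,\dots,x_n\big]$, and $S$ is the value at $z=1$ of the $z$-transform of this random sequence.

\paragraph{One iteration.}
We call a seminorm $V$ on $\Es$ \emph{Hilbertian} if $V^2$ is a countable sum of squares of linear forms that are continuous on $\Hs$. We say that $V$ has \emph{order} $s\geqslant1$ if $V^s$ is an integral of $s$-th powers of Hilbertian seminorms. Hilbertian seminorms are given order $2$. The next lemma, proved in Appendix~\ref{app:step}, says that an iteration started at $\theta$ injects a noise comparable to $\|\theta\|\,x$.

\begin{lemma}
\label{lemma:step}
Let $V$ have order $s$, with $v=[V(x)]_s<\infty$. For all $q\geqslant1$ and $\theta,w\in\Es$,
$$
cv\leqslant[V(x)]_q\leqslant Cv,\qquad [V(\langle x,\theta\rangle x)]_q+[V(N\theta)]_q\leqslant Cv\|\theta\|,\qquad
\P\big(V(w-\langle x,\theta\rangle x)\geqslant cv\|\theta\|\big)\geqslant c .
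$$
The constants depend only on $q$, an upper bound on $s$, and the law of $(\xi_i)$.
\end{lemma}

In particular, $[\|\Pi_nx\|]_p$ and $b_n(p)$ are comparable.

\paragraph{Several iterations.}
Let $p\geqslant1$, $s=\min\{p,2\}$ and $q=\max\{p,2\}$. Let $(d_j)$ be martingale differences in a Hilbert space, and let $v_j\geqslant0$ be predictable with $\E[\|d_j\|^q\,|\,\F_{j-1}]\leqslant v_j^q$. Then
\begin{equation}
\label{eq:mart}
\Big[\big\|\textstyle\sum_jd_j\big\|\Big]_p\leqslant C_p\Big[\big(\sum_jv_j^2\big)^{1/2}\Big]_p\leqslant C_p\Big(\sum_j[v_j]_p^s\Big)^{1/s}.
\end{equation}
The first inequality follows from \citet{lenglart} for $p<2$ and from \citet[Theorem~4.1]{pinelis} for $p\geqslant2$. The second is subadditivity for $p\leqslant2$ and Minkowski's inequality for $p\geqslant2$. We apply \eq{mart} to the telescoping sums
\begin{equation}
\label{eq:expand}
\Pi_n-G^n=\sum_{j=1}^n\Pi_{n,j}N_jG^{j-1},\qquad
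R_{n,m}:=\Pi_n-G^m\Pi_{n-m}=\sum_{j=n-m+1}^nG^{n-j}N_j\Pi_{j-1}.
\end{equation}
The terms of the first sum are martingale differences when the inputs are revealed backwards, and those of the second when they are revealed forwards. Lemma~\ref{lemma:step}, with $V=\|\Pi_{n,j}\cdot\|$ and $V=\|G^{l+n-j}\cdot\|$ respectively, gives
\begin{align}
\label{eq:first}
[\|\Pi_n\theta\|]_p^s&\lesssim\|G^n\theta\|^s+\sum_{j=1}^nb_{n-j}(p)^s\|G^{j-1}\theta\|^s,\\
\label{eq:last}
\E\|G^lR_{n,m}\theta\|^p&\lesssim\E\Big(\sum_{i=0}^{m-1}K_{l+i}\|\Pi_{n-1-i}\theta\|^2\Big)^{p/2}.
\end{align}
The constants here do not depend on $H$.

\begin{lemma}
\label{lemma:stable}
Let $p\geqslant1$.
\begin{itemize}
\item[(i)] For all $\theta\in\Es$, we have $c\,b_n(p)\|\theta\|\leqslant[\|\Pi_{n+1}\theta\|]_p\leqslant\big(1+C\sum_{j\leqslant n}b_j(p)\big)\|\theta\|$. Thus $p$-stability is equivalent to $\limsup_nb_n(p)^{1/n}\leqslant1$.
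\item[(ii)] If the stepsize is $p$-stable, then $\E|1-h_1\xi_1^2|^p\leqslant1$, and hence $h_1\leqslant2$.
\item[(iii)] If it is not $p$-stable and $p'>p$, then for every $t\geqslant2$ there is $1\leqslant n\leqslant C\log t$ such that $\P(\|\Pi_n\theta\|\geqslant t\|\theta\|)\geqslant ct^{-p'}$ for all $\theta\in\Es$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) For the lower bound, condition on $x_2,\dots,x_{n+1}$ and use Lemma~\ref{lemma:step} with $V=\|\Pi_{n+1,1}\cdot\|$ and $w=\theta$. This shows that
\begin{equation}
\label{eq:lower}
\P\big(\|\Pi_{n+1}\theta\|\geqslant c\rho_{n+1,1}\|\theta\|\ \big|\ x_2,\dots,x_{n+1}\big)\geqslant c,
\end{equation}
and $\rho_{n+1,1}$ has the law of $\rho_n$. For the upper bound, apply the same lemma to each term of
\begin{equation}
\label{eq:id}
\Pi_n\theta=\theta-\sum_{j=1}^n\langle x_j,\theta\rangle\,\Pi_{n,j}x_j .
\end{equation}

(ii) Given the first coordinates $\xi_{j,1}$ of the inputs, the mean of $\Pi_nu_1$ is $\prod_{j\leqslant n}(1-h_1\xi_{j,1}^2)\,u_1$. Both claims then follow from (i) and Jensen's inequality.

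(iii) Fix $q\in(p,p')$. For some $\delta>0$ and infinitely many $n$, we have $\E[\rho_n^p]\geqslant e^{2\delta pn}$. For such $n$ large enough, there is $y\geqslant e^{\delta n}$ with $\P(\rho_n\geqslant y)\geqslant y^{-q}$, since otherwise $\E[\rho_n^p]\leqslant e^{\delta pn}+p/(q-p)$. As $y$ can be arbitrarily large, \eq{lower} provides $n_0$ and $t_0\geqslant2$ such that $\P(\|\Pi_{n_0}\theta\|\geqslant t_0\|\theta\|)\geqslant t_0^{-p'}$ for all $\theta$. We iterate this bound $\lceil\log t/\log t_0\rceil$ times.
\end{proof}

Since $2$-stability implies $1$-stability, part (ii) gives $\gamma_{\max}\leqslant\gamma_c\leqslant2/h_1$. In particular, \eq{gd} holds for all $\gamma<\gamma_c$.

\section{Slow directions}
\label{sec:slow}

Let $P_\mu$ be the projection on the eigendirections with $h_i\leqslant\mu$. By \textbf{(A2)}, as $\mu\to0$,
$$
\|P_\mu\theta_0\|^2\asymp\mu^\omega,\qquad\sigma_\mu:=\E\|P_\mu x\|^2=\sum_{h_i\leqslant\mu}h_i^2\asymp\mu^\nu .
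$$
Gradient descent needs of order $1/\mu$ iterations to reduce $\|P_\mu\theta\|$. The noise of SGD cannot help, however large it is, because it is spread over many directions and is thus nearly orthogonal to $P_\mu\theta$. The following lemma, proved in Appendix~\ref{app:slow}, makes this precise without any stability assumption.

\begin{lemma}
\label{lemma:slow}
For all $\mu$ small enough and all $\theta\in\Es$ with $P_\mu\theta\neq0$,
$$
\E\big[\|P_\mu A\theta\|^{-1}\big]\leqslant(1+2\mu)\,\|P_\mu\theta\|^{-1}.
$$
Moreover, $\|P_\mu A\theta\|\geqslant\frac12\max\big\{\|P_\mu\theta\|,\ |\langle x,\theta\rangle|\,\sigma_\mu^{1/2}\big\}$ with probability at least $1-C\mu$.
\end{lemma}

The slow directions therefore keep the trace of every spike for a long time. This is where the exponent $p_c$ comes from.

\begin{lemma}
\label{lemma:div}
If the stepsize is not $p$-stable for some $p\in[1,p_c)$, then $\liminf_k\frac1k\log a_k>0$ almost surely.
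\end{lemma}
\begin{proof}
Fix $p'\in(p,p_c)$, a large $t$, and $n$ as in Lemma~\ref{lemma:stable}(iii). We apply Lemma~\ref{lemma:step} with $V=\|P_\mu\cdot\|$ to iteration $n+1$. This gives $\|P_\mu\Pi_{n+1}\theta\|\geqslant ct\mu^{\nu/2}\|\theta\|$ with probability at least $ct^{-p'}$. Choose $\mu=Ct^{-p_c}$ so that $ct\mu^{\nu/2}=4$.

The ratio $X=\|P_\mu\theta\|/\|P_\mu\Pi_{n+1}\theta\|$ then satisfies $\P(X\leqslant1/4)\geqslant ct^{-p'}$, and $\E[X]\leqslant(1+2\mu)^{n+1}$ by Lemma~\ref{lemma:slow}. Since $2\sqrt X=1+X-(1-\sqrt X)^2$, we get
$$
\E\sqrt X\leqslant1+Ct^{-p_c}\log t-ct^{-p'} .
$$
This bound does not depend on $\theta$, and we fix $t$ so that it is below one. Iterating over blocks of length $n+1$, with Lemma~\ref{lemma:slow} for the last incomplete block, shows that $\E[\|P_\mu\theta_k\|^{-1/2}]$ decays exponentially. The Borel--Cantelli lemma concludes.
\end{proof}

Taking $p=1$ proves Theorem~\ref{th:law}(b). The lemma also shows that \emph{a $1$-stable stepsize is $s$-stable for every $s<p_c$}, since almost sure exponential growth is incompatible with $1$-stability.

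\section{From the $z$-transform to the rate}
\label{sec:z}

Stability only says that a $z$-transform converges on $[0,1)$, and no closed form is available for fractional moments. We first reach the point $z=1$, by showing that $S$ has a moment of order larger than $p_c/2$. We then go from this single value back to the sequence.

\subsection{The $z$-transform as a Lyapunov function}

Assume that the stepsize is $s$-stable. For $z\in[1/2,1)$, define
$$
V_z(\theta)^s=\frac{\sum_{n\geqslant0}z^n\,\E\|\Pi_n\theta\|^s}{\sum_{n\geqslant0}z^n\,\E\|\Pi_nx\|^s}.
$$
By Lemma~\ref{lemma:stable}(i), this is a finite norm of order $s$, with $[V_z(x)]_s=1$. It plays the role of the extremal norms used for joint spectral radii \citep{protasov}. Shifting the sequence by one index gives the first inequality below. Combined with the last bound of Lemma~\ref{lemma:step}, it gives the second:
\begin{equation}
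\label{eq:lyap}
\E[V_z(A\theta)^s]\leqslant z^{-1}V_z(\theta)^s,\qquad\|\theta\|\leqslant CV_z(\theta).
\end{equation}
The constant $C$ does not depend on $z$, and it is uniform for bounded $s$. Hence $\E\|\Pi_nx\|^s\leqslant Cz^{-n}$, and letting $z\to1$ shows that
\begin{equation}
\label{eq:bounded}
\mbox{$s$-stability implies }\ \sup_nb_n(s)<\infty .
\end{equation}
An iteration with a smaller stepsize is a convex combination of $I$ and $A$. As $V_z$ is uniformly convex \citep[see][]{ball}, it then decreases strictly, and part of this decrease can be traded for a larger exponent.

\begin{proposition}[Finiteness at $z=1$]
\label{prop:energy}
If $\gamma<\gamma_c$, then $\E[S^{p/2}]<\infty$ for some $p>p_c$.
\end{proposition}
\begin{proof}
Pick a $1$-stable stepsize $\gamma'>\gamma$. In this proof we normalize $\gamma'=1$ and write $\gamma=t\in(0,1)$, which only changes $S$ by a constant factor. Let $A_t=(1-t)I+tA$. By \mysec{slow}, we can build $V=V_z$ from the stepsize $\gamma'$ for any $s\in[\frac{1+p_c}2,p_c)$. The constants $C_1,C_2$ below depend neither on $s$ in this range nor on $z$.

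\emph{Step 1: strict decrease.} Let $f,g$ be vectors of a Hilbert space. The second derivative of $t\mapsto\|(1-t)f+tg\|^s$ is at least $s(s-1)\|f-g\|^2(\|f\|+\|g\|)^{s-2}$ on $[0,1]$. Therefore
$$
\|(1-t)f+tg\|^s\leqslant(1-t)\|f\|^s+t\|g\|^s-\tfrac{s(s-1)}2t(1-t)\,\|f-g\|^2(\|f\|+\|g\|)^{s-2}.
$$
Now $V$ is the $L^s$ norm of a Hilbert-valued function that is linear in $\theta$, and H\"older's inequality gives
$$
\int\|f-g\|^2(\|f\|+\|g\|)^{s-2}\geqslant\|f-g\|_{L^s}^2\big(\|f\|_{L^s}+\|g\|_{L^s}\big)^{s-2}.
$$
So the same convexity inequality holds for the norm $V$.

Take $\theta$ with $V(\theta)=1$, so that $\|\theta\|\leqslant C$ by \eq{lyap}. Let $D=V(\langle x,\theta\rangle x)$ and $X=V(A_t\theta)^s$. Since $V(A\theta)\leqslant1+D$,
$$
X\leqslant1-t+tV(A\theta)^s-c\,\frac{D^2}{2+D},\qquad|X-1|\leqslant D(2+D).
$$
By Lemma~\ref{lemma:step}, $\P(D\geqslant c\|\theta\|)\geqslant c$ and $[D]_4\leqslant C\|\theta\|$. With \eq{lyap}, we obtain $C_1,C_2>0$ such that
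$$
\E[X]\leqslant z^{-1}-C_1\|\theta\|^2,\qquad\E[(X-1)^2]\leqslant C_2\|\theta\|^2 .
$$

\emph{Step 2: raising the exponent.} For $\eta\in(0,1)$, the bound $X^\eta\leqslant1+\eta(X-1)$ gives
$$
X^{1+\eta}\leqslant1+(1+\eta)(X-1)+\eta(X-1)^2 .
$$
We first fix $\eta\leqslant C_1/(2C_2)$ such that $(1+\eta)p_c<2$. We then fix $s$ such that $p=(1+\eta)s>p_c$. Taking expectations and using homogeneity, we get for all $\theta$
\begin{equation}
\label{eq:drift}
\E[V(A_t\theta)^p]\leqslant z^{-2}V(\theta)^p-\tfrac{C_1}2\|\theta\|^2V(\theta)^{p-2},
\end{equation}
where the last term is zero if $\theta=0$.

\emph{Step 3: summation.} Let $(y_k)$ be the run with stepsize $t$ started at $y_0=x$. Given $n$, choose $z$ with $z^{-2n}\leqslant2$. By Lemma~\ref{lemma:step}, $\E[V(y_0)^p]\leqslant C$. By \eq{drift}, $z^{2k}V(y_k)^p$ is a supermartingale, and $Q=\sum_{k<n}\|y_k\|^2V(y_k)^{p-2}$ satisfies $\E[Q]\leqslant C$. As $p<2$, for all $r>0$,
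$$
\P\Big(\sum_{k<n}\|y_k\|^2\geqslant r^2\Big)\leqslant\P\Big(\max_{k<n}V(y_k)\geqslant r\Big)+\P(Q\geqslant r^p)\leqslant Cr^{-p},
$$
uniformly in $n$. Thus $(\sum_k\|y_k\|^2)^{1/2}$ has finite moments of all orders below $p$. So does $S^{1/2}$, by the first bound of Lemma~\ref{lemma:step} applied to the partial sums, conditionally on $(x_k)$.
\end{proof}

\subsection{A Tauberian theorem}

Finiteness of a $z$-transform at $z=1$ usually gives no rate. For subcritical scalar renewal equations it does, because the solution inherits the polynomial tail of the kernel \citep{chover}. The following proposition is a version of this fact for random operators. It holds for all $p>p_c$, which is the range that Proposition~\ref{prop:energy} just reaches.

\begin{proposition}[Tauberian theorem]
\label{prop:tauber}
Assume $h_1<2$, $p>p_c$ and $\E[S^{p/2}]<\infty$. Then $b_n(p)\lesssim(1+n)^{-\nu/2}$.
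\end{proposition}
\begin{proof}
Let $s=\min\{p,2\}$. For $\theta\in\Hs$, set $\Sigma(\theta)=\sum_{n\geqslant0}\|\Pi_n\theta\|^2$ and $U(\theta)=[\Sigma(\theta)^{1/2}]_p$. The function $U$ is deterministic, and $[U(x)]_p<\infty$ by assumption and Lemma~\ref{lemma:step}.

\emph{Step 1: two a priori bounds.} We claim that
\begin{equation}
\label{eq:apriori}
U(\theta)^s\lesssim\sum_{l\geqslant0}\|G^l\theta\|^s,\qquad\qquad\sup_n\,[\|\Pi_n\theta\|]_p\lesssim\|\theta\| .
\end{equation}
For the first bound, view $(\Pi_n\theta)_{n\leqslant n_0}$ as one vector of a product Hilbert space, and use the first expansion in \eq{expand}. Its $j$-th term is $(1_{n\geqslant j}\Pi_{n,j}N_jG^{j-1}\theta)_{n\leqslant n_0}$. We can take $v_j=C\|G^{j-1}\theta\|(\sum_{n=j}^{n_0}\rho_{n,j}^2)^{1/2}$ in \eq{mart}, and $[v_j]_p\lesssim\|G^{j-1}\theta\|\,[S^{1/2}]_p$. We then let $n_0\to\infty$.

For the second bound, use the same expansion for a single $n$, with $v_j=C\|\theta\|\rho_{n,j}$. The Hilbert--Schmidt norm is invariant under transposition, and $\Pi_{n,j}^\ast=A_{j+1}\cdots A_n$. Reversing the order of the inputs thus shows that $\sum_{j=1}^n\rho_{n,j}^2$ has the law of $\sum_{i<n}\rho_i^2\leqslant S$. The first inequality in \eq{mart} concludes.

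\emph{Step 2: the effect of a long gap.} Fix $m\geqslant1$. Since $K_{m+i}\lesssim m^{-\nu}$ and $\Pi_n=G^n+R_{n,n}$, \eq{last} gives
\begin{equation}
\label{eq:gap}
[\|G^mR_{n,m}\theta\|]_p\lesssim m^{-\nu/2}U(\theta),\qquad[\|G^m\Pi_n\theta\|]_p\lesssim\|G^m\theta\|+m^{-\nu/2}U(\theta),
\end{equation}
for all $n\geqslant m$ and all $n\geqslant0$ respectively.

\emph{Step 3: recent noise is small at a random time.} Let $\tau$ be uniform on $\{m,\dots,2m-1\}$ and independent of the inputs, and let $R=R_{\tau,m}$. We claim that for some $\delta>0$ independent of $m$,
\begin{equation}
\label{eq:recent}
[U(R\theta)]_p\lesssim m^{-\delta}U(\theta).
\end{equation}
For each $i<m$, the average over $\tau$ of $\|\Pi_{\tau-1-i}\theta\|^2$ is at most $\Sigma(\theta)/m$. If $p\leqslant2$, we use \eq{apriori}, \eq{last} and Jensen's inequality in $\tau$ to get
$$
\E[U(R\theta)^p]\lesssim U(\theta)^p\sum_{l\geqslant0}\Big(\frac1m\sum_{i<m}K_{l+i}\Big)^{p/2}
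\lesssim U(\theta)^p\sum_{l\geqslant0}\Big(\frac{(1+l)^{1-\nu}}{m+l}\Big)^{p/2}\lesssim m^{1-\nu p/2}\,U(\theta)^p .
$$
The last step uses $(\nu-1)p/2<1<\nu p/2$.

If $p>2$, we apply \eq{mart} to the second sum in \eq{expand}, for the Hilbertian norm $(\sum_l\|G^l\cdot\|^2)^{1/2}$ on $\Hs$. With $\bar K_i=\sum_{l\geqslant i}K_l\lesssim(1+i)^{1-\nu}$, this gives
\begin{align*}
\E[U(R\theta)^p]&\lesssim\E\Big(\sum_{i<m}\bar K_i\|\Pi_{\tau-1-i}\theta\|^2\Big)^{p/2}\\
&\lesssim\E\Big[\Sigma(\theta)^{p/2-1}\sum_{i<m}\bar K_i\|\Pi_{\tau-1-i}\theta\|^2\Big]\lesssim m^{1-\nu}\,U(\theta)^p .
\end{align*}

\emph{Step 4: iteration.} For an integer $J\geqslant0$, let $M_J(\theta)=\sup_{n\geqslant2Jm}[\|\Pi_n\theta\|]_p$. We show by induction that
\begin{equation}
\label{eq:induction}
M_J(\theta)\leqslant C_J\big(\|G^m\theta\|+(m^{-\nu/2}+m^{-J\delta})U(\theta)\big),
\end{equation}
with $C_J$ independent of $m$. This holds for $J=0$ since $M_0\leqslant U$. For $J\geqslant1$ and $n\geqslant2Jm$, write
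$$
\Pi_n\theta=\Pi_{n,\tau}G^m\Pi_{\tau-m}\theta+\Pi_{n,\tau}R\theta ,
$$
and condition on $\tau$ and $x_1,\dots,x_\tau$. By the second bounds in \eq{apriori} and \eq{gap}, the first term has $L^p$ norm at most $C(\|G^m\theta\|+m^{-\nu/2}U(\theta))$. Since $n-\tau\geqslant2(J-1)m$, the second has $L^p$ norm at most $[M_{J-1}(R\theta)]_p$. The induction hypothesis, \eq{gap} and \eq{recent} then give \eq{induction}.

Finally, fix $J\geqslant\nu/(2\delta)$ and take $m=\lfloor n/(2J)\rfloor$. Applying \eq{induction} to $\theta=x$ gives $[\|\Pi_nx\|]_p\lesssim K_m^{1/2}+m^{-\nu/2}\lesssim n^{-\nu/2}$.
\end{proof}

\subsection{All stable moments}

\begin{proposition}[Rate for moments]
\label{prop:moments}
If $\gamma<\gamma_c$, then $p_\ast>p_c$, and for all $p\in[1,p_\ast)$,
$$
b_n(p)\lesssim(1+n)^{-\nu/2},\qquad\E[S^{p/2}]<\infty,\qquad[\|\theta_k\|]_p\lesssim(1+k)^{-\om/2}.
$$
\end{proposition}
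\begin{proof}
Let $\bar p$ be the supremum of the $p$ for which the first bound holds. By Propositions~\ref{prop:energy} and~\ref{prop:tauber}, we have $p_c<\bar p\leqslant p_\ast$. Suppose that $\bar p<q<p_\ast$ for some $q$. By \eq{bounded}, $b_n(q)$ is bounded.

Take $p<\bar p<p'<q$, and write $\frac1{p'}=\frac{1-\delta}p+\frac\delta q$. H\"older's inequality gives $b_n(p')\lesssim(1+n)^{-(1-\delta)\nu/2}$. When $p$ and $p'$ are close to $\bar p$, $\delta$ is small. Since $\nu\min\{\bar p,2\}>2$, the series $\sum_nb_n(p')^{\min\{p',2\}}$ then converges. Thus $\E[S^{p'/2}]<\infty$, by the second inequality in \eq{mart}. Proposition~\ref{prop:tauber} now gives the first bound at $p'>\bar p$, a contradiction. Hence $\bar p=p_\ast$.

For the other two bounds, we may assume $p>p_c$, so that $s=\min\{p,2\}$ satisfies $s\nu/2>1$. Then $\sum_nb_n(p)^s<\infty$, which gives the second bound. By \eq{first} and \eq{gd},
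$$
[\|\theta_k\|]_p^s\lesssim k^{-s\omega/2}+\sum_{j=1}^k(1+k-j)^{-s\nu/2}j^{-s\omega/2}\lesssim k^{-s\om/2},
$$
as is seen by splitting the sum at $j=k/2$.
\end{proof}

\section{The limit law}
\label{sec:limit}

We now prove Theorem~\ref{th:law}(a). The idea is that only the first and the last few samples of a run matter, and that the other iterations can be replaced by gradient descent. Fix $p\in(p_c,\min\{2,p_\ast\})$. Let $r_j=\langle x_j,\theta_{j-1}\rangle$, and let $\F_m$ be generated by $x_1,\dots,x_m$.

\paragraph{The two factors.}
The terms of the series in \eq{Y} are martingale differences, and by transposition we can take $v_j=C\rho_{j-1}$ in \eq{mart}. By Proposition~\ref{prop:moments}, the series converges for $\|\cdot\|$ in $L^q$, for all $q\in[1,p_\ast)$. Let $Y_m$ be the squared norm of its first $m$ terms, so that $Y_m\to Y$ in probability.

If $\omega\geqslant\nu$, then $\sum_j\E|r_j|^p\lesssim\sum_jj^{-\nu p/2}<\infty$, so $W$ is finite. Next, $r_1$ is a sum of infinitely many independent non-zero multiples of the $\xi_i$. By \textbf{(A1)}, the atoms of the $\xi_i$ have masses bounded away from one. The Kolmogorov--Rogozin inequality thus shows that $r_1\neq0$ almost surely. Define $Z_m$ like $Z$, with $W$ replaced by $\frac12\sum_{j\leqslant m}r_j^2$. Then $0<Z_m\to Z<\infty$ almost surely.

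\paragraph{Removing the middle of the run.}
For $k>2m$, let $\psi_k=G^{k-2m}\theta_m$ and $\theta_k^{(m)}=\Pi_{k,k-m}\psi_k$. By \eq{expand},
$$
\theta_k-\theta_k^{(m)}=\sum_{j=m+1}^{k-m}\Pi_{k,j}N_jG^{j-1-m}\theta_m .
$$
We apply \eq{mart} conditionally on $\F_m$. Since $G^{j-1-m}\theta_m=\E[\theta_{j-1}|\F_m]$, Jensen's inequality and Proposition~\ref{prop:moments} give
$$
\E\|\theta_k-\theta_k^{(m)}\|^p\lesssim\sum_{j=m+1}^{k-m}(k-j)^{-\nu p/2}j^{-\om p/2}.
$$
The terms with $j>k/2$ sum to $O(m^{1-\nu p/2}k^{-\om p/2})$. The other terms satisfy the same bound if $\om=\nu$, and sum to $o(k^{-\om p/2})$ if $\om<\nu$. Therefore
\begin{equation}
\label{eq:middle}
\lim_{m\to\infty}\limsup_{k\to\infty}\ k^{\om/2}\,[\|\theta_k-\theta_k^{(m)}\|]_p=0 .
\end{equation}

\paragraph{The first $m$ samples.}
Fix $m$ and let $n=k-2m$, so that $\psi_k=G^n\theta_0-\sum_{j\leqslant m}r_jG^nx_j$. The numbers $t_i=h_i^2(1-h_i)^{2n}$ have sum $K_n$ and maximum $O(n^{-2})$. For $j\neq j'$, we thus have
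$$
{\rm var}\big(\|G^nx_j\|^2\big)+\E\langle G^nx_j,HG^nx_{j'}\rangle^2\lesssim\sum_it_i^2\lesssim n^{-2-\nu},\qquad
\E\langle G^n\theta_0,HG^nx_j\rangle^2\lesssim n^{-2-\omega}.
$$
Both bounds are $o(n^{-2\om})$. Individual coordinates are negligible as well, since
$$
\max_ih_i\langle G^n\theta_0,u_i\rangle^2\lesssim n^{-\omega-1/\alpha},\qquad\E\sum_ih_i^2\langle G^nx_j,u_i\rangle^4\lesssim\sum_it_i^2 .
$$
The variables $r_1,\dots,r_m$ do not depend on $k$. Expanding $\|\psi_k\|^2$ and using \eq{gd}, we obtain, in probability,
\begin{equation}
\label{eq:psi}
\tfrac12k^{\om}\|\psi_k\|^2\to Z_m,\qquad\max_i\frac{h_i\langle\psi_k,u_i\rangle^2}{\|\psi_k\|^2}\to0 .
\end{equation}

\paragraph{The last $m$ samples.}
Consider deterministic vectors $\psi$ with $\|\psi\|=1$ and $\max_ih_i\langle\psi,u_i\rangle^2\to0$. By Lyapunov's central limit theorem, $\langle x,\psi\rangle$ tends to a standard Gaussian. Any fixed number of coordinates of $x$ contribute a vanishing amount to it. Hence $(x,\langle x,\psi\rangle)$ converges in distribution in $\Hs\times\rb$ to $(x,\varepsilon)$, with $\varepsilon$ independent of $x$. By \eq{id},
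$$
\|\Pi_m\psi\|^2=1-2\langle H\psi,w\rangle+\|w\|^2,\qquad\mbox{with}\quad w=\sum_{j=1}^m\langle x_j,\psi\rangle\,\Pi_{m,j}x_j .
$$
By continuity, $w$ converges in distribution in $\Hs$ to $\sum_j\varepsilon_j\Pi_{m,j}x_j$. Reversing the order of the samples shows that the squared norm of this limit has the law of $Y_m$. Moreover, $|H\psi|^2\leqslant\tr(H)\max_ih_i\langle\psi,u_i\rangle^2\to0$. Thus $\|\Pi_m\psi\|^2\to1+Y_m$ in distribution.

\paragraph{End of the proof.}
Let $X_k=k^{\om}a_k/Z$ and $X_k^{(m)}=k^{\om}\|\theta_k^{(m)}\|^2/(2Z_m)$. The last $m$ samples are independent of $\F_m$. The previous paragraph and \eq{psi} therefore give, for every bounded Lipschitz $\varphi$,
$$
\E[\varphi(X_k^{(m)})\,|\,\F_m]\to\E[\varphi(1+Y_m)]\quad\mbox{in probability}.
$$
So $(Z_m,X_k^{(m)})$ converges in distribution to the independent pair $(Z_m,1+Y_m)$. Given $\F_m$, the variables $X_k^{(m)}$ and $X_{k'}^{(m)}$ are independent when $|k-k'|\geqslant m$. The time averages of $\varphi(X_k^{(m)})$ thus have conditional variance $O(m/n)$, and converge in probability to $\E[\varphi(1+Y_m)]$.

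Finally, $X_k-X_k^{(m)}\to0$ in probability when $k\to\infty$ and then $m\to\infty$. This follows from \eq{middle}, the tightness of $k^{\om}a_k$, and $Z_m\to Z>0$. Both conclusions therefore pass to the limit in $m$ \citep[see][Theorem~3.2]{billingsley}. \qed

\section{Tails and spikes}
\label{sec:spikes}

We now prove Theorem~\ref{th:spikes}. The inequality $p_\ast>p_c$ is part of Proposition~\ref{prop:moments}.

\paragraph{Moments and tails.}
The equivalent for $\E[a_k^{p/2}]$ follows from Theorem~\ref{th:law}(a), because Proposition~\ref{prop:moments} at a larger exponent provides uniform integrability. We have seen that $\E[Y^{p/2}]<\infty$ for $p<p_\ast$, which bounds the tail of $Y$ from above.

Conversely, let $p'>p_\ast$. By symmetry of the $\varepsilon_j$, given any one term of the series in \eq{Y}, $\|\vartheta\|$ is at least the norm of this term with probability at least $1/2$. The term of index $n+1$ has the law of $\varepsilon\,\Pi_nx$. Lemma~\ref{lemma:stable}(iii) thus gives $\P(Y>ct^2)\geqslant ct^{-p'}$ for all $t\geqslant2$. This proves (a).

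\paragraph{Lowest losses.}
Fix $\delta>0$. Let $k$ run through the powers of two, and take $\mu=1/k$. By the second part of Lemma~\ref{lemma:slow} and the Borel--Cantelli lemma, almost surely $\|P_\mu\theta_1\|\geqslant c\min\{1,|r_1|\}k^{-\om/2}$ for all large $k$. Recall that $r_1\neq0$. By the first part, $(1+2\mu)^{-j}\|P_\mu\theta_j\|^{-1}$ is a supermartingale, and the maximal inequality gives
$$
\P\Big(\min_{1\leqslant j\leqslant2k}\|P_\mu\theta_j\|\leqslant k^{-\delta}\|P_\mu\theta_1\|\Big)\leqslant e^4k^{-\delta}.
$$
This is summable over powers of two. Hence, almost surely,
\begin{equation}
\label{eq:floor}
\|\theta_j\|\geqslant j^{-\om/2-2\delta}\quad\mbox{for all large }j .
\end{equation}
In the other direction, $\P(\|\theta_k\|\geqslant k^{-\om/2+\delta})\lesssim k^{-\delta}$ is also summable over powers of two, and every interval $[k,2k]$ contains one. This gives the exponent of the minimum.

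\paragraph{Highest losses.}
For $1\leqslant p<p_\ast$, we have $\P(\|\theta_k\|\geqslant k^{-\om/2+1/p+\delta})\lesssim k^{-1-p\delta}$. This is summable over all $k$, which gives the upper bound. If $p_\ast=\infty$, the lower bound is \eq{floor}.

Otherwise, take $p_\ast<p'<q$, $t=k^{1/q}$, and $n\lesssim\log k$ from Lemma~\ref{lemma:stable}(iii). The interval $[k,2k]$ contains $\lfloor k/n\rfloor$ consecutive blocks of $n$ iterations. Given the past, each block multiplies $\|\theta_j\|$ by at least $t$ with probability at least $ct^{-p'}$. The probability that none does is at most $\exp(-ck^{1-p'/q}/\log k)$, which is summable in $k$. With \eq{floor}, we get almost surely $\max_{k\leqslant j\leqslant2k}\|\theta_j\|\geqslant k^{1/q}(2k)^{-\om/2-2\delta}$ for all large $k$. Letting $q\downarrow p_\ast$ and $\delta\downarrow0$ proves (b). \qed

\section{Conclusion}

The exponent computed for the expected loss of SGD is the one followed by typical iterates, and it remains so until runs diverge. The constant in front of it is random, and its tail sets the height of the spikes. The $z$-transform stays useful even without a closed form, because it defines a norm that the algorithm almost contracts. Several questions remain open.
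\begin{itemize}
\item Our results do not cover the stepsize $\gamma=\gamma_c$, since Proposition~\ref{prop:energy} needs a larger stable stepsize.
\item We identify the tail exponent of $Y$, but not an exact Pareto equivalent. Such an equivalent would be the first step towards a limit distribution for the largest spike.
\item Independence of the coordinates is used in \mysec{z} only through Lemmas~\ref{lemma:step}, \ref{lemma:stable} and~\ref{lemma:slow}. For kernel features, these estimates need substitutes, and the effective label noise may not be Gaussian.
\item Similar limit laws may hold with mini-batches and momentum. With Nesterov's time-varying momentum, the recursion is no longer stationary and a different limit should be expected.
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lemma:step}}
\label{app:step}

By \textbf{(A1)} and the Marcinkiewicz--Zygmund inequality, $[\sum_if_i\xi_i]_q\leqslant C(\sum_if_i^2)^{1/2}$. For a Hilbertian $V$, Minkowski's inequality then gives $[V(x)]_q\leqslant C[V(x)]_2$ for $q\geqslant2$. By H\"older's inequality, all moments of $V(x)$ are therefore comparable. For $V$ of order $s$, a second use of Minkowski's inequality gives $[V(x)]_q\leqslant Cv$ for $q\geqslant s$, and all moments are again comparable. This is the first claim. The second follows from the Cauchy--Schwarz inequality and $N\theta=\E[\langle x,\theta\rangle x]-\langle x,\theta\rangle x$.

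For the third claim, let $f,g\in\ell^2$. We have
$$
{\rm var}\Big(\sum_{i,j}f_ig_j\xi_i\xi_j\Big)=\sum_{i<j}(f_ig_j+f_jg_i)^2+(\kappa+2)\sum_if_i^2g_i^2\geqslant\min\Big\{1,\frac{\kappa+2}2\Big\}|f|^2|g|^2,
$$
because the middle expression equals $|f|^2|g|^2+\langle f,g\rangle^2$ when $\kappa=0$. Let $X=V(w-\langle x,\theta\rangle x)$. If $V$ is Hilbertian, summing over its linear forms gives $[X]_2\geqslant cv\|\theta\|$. By the second claim,
$$
[X]_4\leqslant V(w)+Cv\|\theta\|\leqslant[X]_2+2Cv\|\theta\|\lesssim[X]_2,
$$
and the Paley--Zygmund inequality concludes. If $V$ has order $s$, we apply this result to each Hilbertian component and integrate, which gives $[X]_s\geqslant cv\|\theta\|$. We then repeat the last argument with the exponents $s$ and $2s$. \qed

\section{Proof of Lemma~\ref{lemma:slow}}
\label{app:slow}

Write $P=P_\mu$ and $\sigma=\sigma_\mu$, and normalize $\|P\theta\|=1$. With $r=\langle x,\theta\rangle$, $\zeta=\langle x,PH\theta\rangle$ and $D=\|Px\|^2$, we need to bound the mean of
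$$
F=\|PA\theta\|^{-1}=(1-2r\zeta+r^2D)^{-1/2}.
$$
We have $\E[r\zeta]=\langle\theta,PH^2\theta\rangle\leqslant\mu$. For every $q$, we also have $[\zeta]_q\lesssim\mu$ and $[D-\sigma]_q\lesssim(\sum_{h_i\leqslant\mu}h_i^4)^{1/2}\leqslant\mu\sigma^{1/2}$. Since $\mu^2/\sigma\asymp\mu^{1/\alpha}$, the event
$$
\Gd=\{D\geqslant\sigma/2,\ \zeta^2\leqslant\sigma/8\}
$$
satisfies $\P(\Gd^c)=O(\mu^q)$ for every $q$, uniformly in $\theta$.

Let $d=(D-\zeta^2)^{1/2}$ be the distance, for $\|\cdot\|$, from $Px$ to the line $\rb P\theta$. Then $\|PA\theta\|\geqslant|r|d$, and minimizing over $r$ gives $F^2\leqslant D/d^2$. On $\Gd$, we have $d^2\geqslant\sigma/4$ and
\begin{equation}
\label{eq:F}
F\leqslant(1-\zeta^2/D)^{-1/2}\leqslant1+2\zeta^2/\sigma\leqslant2 .
\end{equation}
This proves the second statement.

\paragraph{Outside $\Gd$.}
For $\mu'\leqslant\mu$, the distance $d$ is at least the distance from $P_{\mu'}x$ to $\rb P_{\mu'}\theta$. The estimate above at scale $\mu'$ thus gives $\P(d^2<\sigma_{\mu'}/4)=O(\mu'^q)$. Hence $\P(d^2<y)\lesssim y^3$ for $y\leqslant c\sigma$, and $\E[d^{-4}]\lesssim\sigma^{-2}$. By the Cauchy--Schwarz inequality, $\E[F^2]\lesssim1$, and so $\E[F1_{\Gd^c}]=O(\mu^2)$.

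\paragraph{Case $\|\theta\|^2\sigma\geqslant72$.}
By the Paley--Zygmund inequality, $\Gd\cap\{|r|\geqslant\|\theta\|/2\}$ has probability at least $c$. On this event, $y=|r|\sqrt D\geqslant3$ and $F^{-2}\geqslant1-y+y^2\geqslant4$. With \eq{F}, we get $\E[F]\leqslant1+C\mu^2/\sigma-c/2+O(\mu^2)$, which is at most one for small $\mu$.

\paragraph{Case $\|\theta\|^2\sigma<72$.}
On $\Gd$, we have
$$
F\leqslant1+r\zeta+C(r\zeta)^2-c\min\{1,r^2\sigma\}.
$$
Indeed, when $|r\zeta|\leqslant1/4$, this follows from $F\leqslant(1-2r\zeta+\frac12\min\{1,r^2\sigma\})^{-1/2}$ and Taylor's formula. When $|r\zeta|>1/4$, it follows from $F\leqslant2$ if $C$ is large. The right-hand side has a bounded second moment, so its contribution on $\Gd^c$ is $O(\mu^2)$. Moreover, $\E[(r\zeta)^2]\lesssim\|\theta\|^2\mu^2$ and $\E\min\{1,r^2\sigma\}\geqslant c\|\theta\|^2\sigma$. Thus, for small $\mu$,
$$
\E[F]\leqslant1+\mu+\|\theta\|^2(C\mu^2-c\sigma)+O(\mu^2)\leqslant1+2\mu .
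$$
This proves the first statement. \qed

\section{Proof of Proposition~\ref{prop:example}}
\label{app:example}

The limit of $\gamma_{\max}$ follows from the formula for $\upsilon$. The function $g\mapsto\E|1-g\xi_1^2|^p$ is convex, starts at one with a negative slope, and tends to infinity, so $g(p)$ is well defined. It decreases strictly in $p$ by Jensen's inequality. Every $\gamma<\gamma_c$ is $p_c$-stable, so Lemma~\ref{lemma:stable}(ii) gives $\gamma_ch_1\leqslant g(p_c)$.

Conversely, let $\gamma h_1<g(p_c)$ and normalize $\gamma=1$. Choose $p\in(p_c,2)$ with $\phi=\E|1-h_1\xi_1^2|^p<1$, and note that $|1-h_1|^p\leqslant\phi$. Set $B_n=b_n(p)^p$ and $T_n=\sum_{l\geqslant n}K_l^{p/2}$. By \eq{last},
$$
\sum_{l\geqslant0}\E\|G^l\Pi_mx\|^p\lesssim e_m:=T_m+\sum_{j<m}B_jT_{m-1-j}.
$$
We apply \eq{first} to the run started at $\Pi_mx$ and sum over $n\leqslant n_0$. This gives
$$
\sum_{n\leqslant n_0}B_{m+n}\leqslant Ce_m\Big(1+\sum_{n<n_0}B_n\Big),
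$$
where $C$ depends only on $p$. If $Ce_m\leqslant1/2$ for some $m$, then $\sum_nB_n<\infty$, so the stepsize is $p$-stable and at most $\gamma_c$.

It remains to check this condition. The eigenvalues other than $h_1$ contribute $O(\epsilon^2(1+\epsilon l)^{-\nu})$ to $K_l$, hence $O(\epsilon^{p-1})$ to $T_n$. As $\epsilon\to0$, we thus have $T_n\to h_1^p\sum_{l\geqslant n}|1-h_1|^{pl}$ and $B_j\to h_1^p\phi^j$. The limit of $e_m$ is therefore $O(m\phi^m)$. We choose $m$ large, and then $\epsilon$ small. \qed

\end{document}
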